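# Storable subsets of random memories

Claude

*Autonomous unpublished manuscript*

*Largest storable and smallest nonstorable subsets of a polynomial pool*

A pool of $M=n^{1+\gamma+o(1)}$ uniform random memories is offered to a Hopfield network with $n$ neurons, real symmetric weights, zero diagonal and free fields. Let $L$ be the size of the largest subset that some such network stores as strict fixed points. Let $G$ be the size of the smallest subset that none stores. We prove that, in probability,

$$\boxed{\begin{aligned}
L/n&\to\max\{\alpha_*,\,1/(1-2\gamma)\}&&\text{if }\gamma<1/2\text{ and }\liminf M/n>\alpha_*,\\
G/n&\to\alpha_*&&\text{if }M/n\to u\in(\alpha_*,2),\\
G/n&\to\min\{1,\,1/(2\gamma)\}&&\text{if }\liminf M/n>2.
\end{aligned}}$$

With $\phi,\Phi$ the standard normal density and distribution function,

$$\alpha_*=\frac1{2\Phi(-t_*)}=1.6318\ldots,\qquad \phi(t_*)=t_*\Phi(t_*),\quad t_*>0.$$

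Choosing which memories to keep therefore gains only $o(n)$ until $\gamma$ reaches $\gamma_*=(1-1/\alpha_*)/2\approx0.194$. In a pool of fixed load below two, cardinality alone decides the storability of every subset, up to $o(n)$ memories.

**Q1.** How many memories can be selected from a pool?

**Q2.** How concentrated can a dual certificate be?

**Q3.** How few memories can obstruct storage?

**Q4.** Where does $\alpha_*$ come from?

Table 1: The five regimes. Each entry holds with probability tending to one.

| Pool | $L$ | $G$ |
|---|---|---|
| $M/n\to u<\alpha_*$ | $M$ | no nonstorable subset |
| $M/n\to u\in(\alpha_*,2)$ | $\sim\alpha_*n$ | $\sim\alpha_*n$ |
| $\liminf M/n>2$, $\gamma\le\gamma_*$ | $\sim\alpha_*n$ | $\sim n$ |
| $\gamma_*<\gamma<1/2$ | $\sim n/(1-2\gamma)$ | $\sim n$ |
| $1/2\le\gamma<\infty$ | $n^{\gamma+1/2+o(1)}$ | $\sim n/(2\gamma)$ |

Additional fixed points are permitted throughout. No claim is made about basins of attraction.

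## Model and subset definitions

For memories $s^1,\dots,s^m\in\{-1,1\}^n$, put $S=[s^1\cdots s^m]$. They are *storable* if some symmetric zero-diagonal $J$ and some $h\in\mathbb R^n$ make every margin $s_i^\mu((Js^\mu)_i+h_i)$ positive. Let $p_n(m)$ be the probability that a uniform $m$-element set is storable.

Write $\circ$ for the entrywise product. A *certificate* is an array $\Lambda\ge0$ of total mass one such that $B=\Lambda\circ S$ satisfies

$$B\mathbf 1=0,\qquad BS^\top+SB^\top\ \text{is diagonal}.$$

By Gordan's alternative, a set is nonstorable exactly when it has a certificate. A certificate of a subset extends by zeros to one of the whole pool.

The proofs use independent uniform memories. Polynomially many of these are distinct with probability $1-o(1)$, so all limits and probability upper bounds pass to uniform sets.

"Whp" means with probability tending to one. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the sum of absolute entries. Constants $c,C>0$ may depend on fixed parameters.

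### Earlier work

Hillar, Sohl-Dickstein and Koepsell (arXiv:1204.2916) asked for the critical load of this model. Cover's count (1965) bounds it by two. Gardner, Gutfreund and Yekutieli (J. Phys. A 22, 1989) computed symmetric capacities nonrigorously for strongly diluted networks.

Our starting point is the report *Storage capacity: Complete current results*, cited as [SC]. It brackets the critical load between one and two. It introduces $L$ and proves concentration without locating its value. It also proves $G>\lfloor n/8\rfloor$ whp for linear pools with $M\le2n$.

The threshold $\alpha_*$ for a single sample is an input to our results. We know of no published derivation and give one in Q4. It agrees with the trials in [SC] for $256\le n\le4096$, which all succeed at load $1.6$ and all fail at $1.7$. The results on $L$ and $G$ require more, because they concern all subsets at once.

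### Quoted tools

We use the Hoeffding, Bernstein, McDiarmid and Berry–Esseen inequalities, hypercontractivity, and the standard bounds on extreme singular values of sign matrices. We also use the following, where $s$ is a uniform sign vector.

- **Hanson–Wright.** $\Pr\{|s^\top As-\operatorname{tr}A|>t\}\le2\exp(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\})$.
- **Erdős–Littlewood–Offord.** If $r$ coordinates of $w$ have modulus at least $a$, then $\langle w,s\rangle$ lies in a given interval of length $b\ge a$ with probability at most $Cb/(a\sqrt r)$.
- **Warren; Pollack–Roy.** $N\ge d$ quadratic polynomials in $d$ real variables realize at most $(CN/d)^d$ sign patterns.
- **Ferber–Sah–Sawhney–Zhu** (*Sparse recovery properties of discrete random matrices*, Combin. Probab. Comput., 2023). Fix $0<a<1$ and $\varepsilon>0$. Among $M\le n^{1+1/(2a)-\varepsilon}$ independent uniform sign vectors in $\mathbb R^n$, whp every $\lfloor an\rfloor$ are linearly independent.

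### W1. Witnesses for one sample

*Proved in Q4.*

Fix $u>1$ and $m=\lfloor un\rfloor$. The following hold whp.

**(a)** If $u<\alpha_*$, some symmetric zero-diagonal $J$ satisfies

$$\tfrac12\le(S\circ JS)_{i\mu}\le n^{o(1)},\qquad\|J\|\le n^{o(1)},\qquad|J_{ij}|\le n^{-1/2+o(1)}.$$

**(b)** If $u<2$, some zero-diagonal $J$, not necessarily symmetric, satisfies the same bounds.

**(c)** If $u>\alpha_*$, there are $B\in\mathbb R^{n\times m}$, $K=-K^\top$ and $\tau=O(n)$ with

$$\tfrac12\le(S\circ B)_{i\mu}\le n^{o(1)},\quad\|B\|\le n^{1/2+o(1)},\quad\|K\|\le n^{1+o(1)},\quad|K_{ij}|\le n^{1/2+o(1)}.$$

Every row of $BS^\top-\tau I-K$ has norm at most $\eta n$, where $\eta=\exp(-c(\log\log n)^2)$.

We combine W1 with a consequence of McDiarmid's inequality. For any family $\mathcal G$ of $n\times m$ sign matrices of probability at least $1/2$,

$$\Pr\{S\text{ differs from every }S'\in\mathcal G\text{ in more than }n^{3/2}\log n\text{ entries}\}\le e^{-cn\log^2n}.\tag{1}$$

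## Q1 · Largest storable subset

**Q1. How many memories can be selected from a pool?**

### R1. Selection law

*Proved from W1, R2 and C1.*

Let $M=n^{1+\gamma+o(1)}$ with $0\le\gamma<\infty$ and $\liminf M/n>\alpha_*$. If $\gamma<1/2$, then $L/n\to\max\{\alpha_*,1/(1-2\gamma)\}$ in probability. If $\gamma\ge1/2$, then $L=n^{\gamma+1/2+o(1)}$ whp. Moreover,

$$p_n(\lfloor un\rfloor)=n^{-(u-1)n/2+o(n)}\qquad\text{for every fixed }u>\alpha_*.\tag{2}$$

**Proof**

1. Let $\gamma<1/2$ and $a>\max\{\alpha_*,1/(1-2\gamma)\}$. There are at most $n^{\gamma an+o(n)}$ subsets of size $\lfloor an\rfloor$, and $\gamma a<(a-1)/2$. By R2, whp none is storable. The two lower bounds are W1(a) and C1.

2. Let $\gamma\ge1/2$. The lower bound is in C1. Fix $0<\varepsilon<1$. A storable set of size $n^{\gamma+1/2+\varepsilon}$ would whp meet a random subpool of size $\lfloor n^{3/2-\varepsilon/2}\rfloor$ in $n^{1+\varepsilon/2-o(1)}$ memories. This contradicts step 1 for the subpool.

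3. R2 is the upper bound in (2). For the lower bound, put $m=\lfloor un\rfloor$ and take $(1-1/u)/2<\gamma<1/2$. C1 gives $\binom Mmp_n(m)\ge1-o(1)$. Let $\gamma$ decrease to $(1-1/u)/2$. ∎

### R2. Cost of storage beyond capacity

*Proved from W1(c).*

For fixed $u>\alpha_*$ and $m=\lfloor un\rfloor$, we have $p_n(m)\le n^{-(m-n)/2+o(n)}$.

The proof shows that, outside a negligible event, storage forces nearly all the memories into one thin slab.

**Proof**

Fix $0<\theta<1/10$. Put $\ell=\log n$, $k=\lceil\ell^4\rceil$, $z^\mu=(1,s^\mu)$ and $U=[z^1\cdots z^m]$. The rows of $U$ are numbered $0,\dots,n$.

**1. Typical properties.** Outside an event of probability $e^{-cn\ell^2}$, the following hold.

- (i) $\|U\|\le\ell\sqrt n$.
- (ii) For every column set $T$ with $|T|\ge(m+n)/2$, the matrix $U_T$ has fewer than $k$ singular values below $\sqrt n/\ell^2$.
- (iii) Let $Z$ be any real $n\times m$ matrix of rank at most $k$, and put $Q_i=\{\mu:|Z_{i\mu}|>1\}$. At most $n^{2\theta}$ rows have both $|Q_i|\ge n^{1-\theta}$ and $\operatorname{sign}Z_{i\mu}=s_i^\mu$ on at least three quarters of $Q_i$.
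- (iv) $S$ differs in at most $n^{3/2}\ell$ entries from a matrix $S'$ that has a witness $(B,K,\tau)$ as in W1(c).

Property (i) is the subgaussian norm bound, and (iv) is (1).

For (iii), write $Z$ as a product of two rank-$k$ factors. Warren's bound leaves $e^{Ckn\ell}$ possible sign patterns of the numbers $Z_{i\mu}\pm1$. For one pattern and one set of more than $n^{2\theta}$ rows, Hoeffding's inequality gives probability at most $e^{-n^{1+\theta}/8}$. Take the union over patterns and row sets.

Suppose (ii) fails. Then $\|S_T^\top w\|\le\sqrt n\,\ell^{-2}\|w\|$ on a subspace $E\subset\mathbb R^n$ of dimension $k-1$. Split $[n]$ into $\lceil\ell^2\rceil$ nearly equal blocks. For some block $I$, the coordinate projection compressed to $E$ has trace at least $k/(2\ell^2)$. It therefore has at least $k'=\lfloor k/(4\ell^2)\rfloor$ eigenvalues of size at least $1/(4\ell^2)$.

Let $\Pi$ be the projection of $\mathbb R^T$ orthogonal to the rows of $S_T$ outside $I$. Its rank is at least $(m-n)/2$. We obtain an orthonormal $k'$-frame $W$ in $\mathbb R^I$ with $\|\Pi S_{I,T}^\top W\|\le2\sqrt n/\ell$.

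For fixed $W$, conditionally on $\Pi$, the quantity $\|\Pi S_{I,T}^\top W\|_F^2$ has mean $k'\operatorname{rank}\Pi$. By Hanson–Wright it falls below half its mean with probability at most $e^{-ck'n}$. An $n^{-2}$-net of frames has $e^{Ck'n/\ell}$ elements. The union over this net, $I$ and $T$ proves (ii).

**2. The slab event.** Let $\mathcal E$ be the event that some $w\in\mathbb R^{n+1}$ satisfies both of the following:

- $|\langle w,z^\mu\rangle|\le n^\theta$ for all but at most $2n^{1-\theta}$ memories;
- $|w_j|\ge n^{-\theta}$ for at least $n^{1-\theta}$ coordinates $j\ge1$.

Fix those memories, those coordinates and the signs of the coordinates. The admissible $w$ form a polyhedron. By the optimality conditions and Carathéodory's theorem, its point of least norm is unchanged when only some $n+1$ of the memory constraints are kept.

Fix these $n+1$ memories too. They determine the point. Each remaining memory independently satisfies its constraint with probability at most $Cn^{2\theta-(1-\theta)/2}$, by Erdős–Littlewood–Offord. There were $C^n$ choices, so

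$$\Pr(\mathcal E)\le n^{-(1-5\theta)(m-n)/2+o(n)}.$$

This step is an inequality version of Lemma 2 of Kahn, Komlós and Szemerédi (J. Amer. Math. Soc., 1995).

Since $\theta$ is arbitrary, it remains to show that (i)–(iv) and $\mathcal E^c$ exclude storage.

**3. Rows are bounded modulo low rank.** Suppose $(J,h)$ stores $S$. Let $q_i>0$ be the $\lceil n/\ell^5\rceil$-th largest margin in row $i$. Put

$$w_i=(h_i,J_i)/q_i,\qquad x_{i\mu}=s_i^\mu\langle w_i,z^\mu\rangle>0.$$

Any $k$ rows have $x_{i\mu}\le1$ on a common set of $m-o(n)$ memories. By (ii), their vectors $w_i$ lie within $C\ell^2$ of a subspace of dimension below $k$. Hence one of them lies within $Ck\ell^2<\ell^7$ of the span of the others.

Given a row set $A$, choose $A_0\subset A$ with $|A_0|\le k$ to maximize $\operatorname{vol}(w_a:a\in A_0)/\ell^{7|A_0|}$. The previous paragraph gives $|A_0|<k$. Let $v_i$ be the projection of $w_i$ on the span of the chosen vectors. Comparing $A_0$ with the sets obtained by adding or exchanging one row gives, for $i\in A$,

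$$w_i=v_i+w_i^\circ,\qquad v_i=\sum_{a\in A_0}c_{ia}w_a,\qquad|c_{ia}|\le1,\qquad\|w_i^\circ\|\le\ell^7.\tag{3}$$

**4. Few margins are large.** Apply (3) with $A=[n]$, and set $Z_{i\mu}=2n^{-\theta}\langle v_i,z^\mu\rangle$. By (i), each row has only $o(n^{1-\theta})$ indices with $|\langle w_i^\circ,z^\mu\rangle|\ge n^\theta/2$. So a row with at least $2n^{1-\theta}$ entries $x_{i\mu}>n^\theta$ is one of those counted in (iii). Let $A_1$ be the set of rows with fewer such entries. Then $|A_1|\ge n-n^{2\theta}$.

From now on use (3) with $A=A_1$. Let $T_0$ be the set of $\mu$ with $x_{a\mu}>n^\theta$ for some $a\in A_0$. Let $I_0$ be the set of $j\ge1$ with $|w_{aj}|\ge n^{-\theta}$ for some $a\in A_0$. Because $\mathcal E$ fails,

$$|T_0|\le2kn^{1-\theta},\qquad|I_0|\le kn^{1-\theta}.$$

For $i\in A_1$, let $y_i$ be $U^\top v_i$ with the entries in $T_0$ set to zero. These vectors have entries at most $kn^\theta$ in modulus. They lie in one subspace of dimension below $k$, whose projection we call $P_0$.

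**5. Pairing with the witness.** Put $\Delta=S-S'$, and write $B_i$ for row $i$ of $B$. The bound on $\|B\|$ gives

$$\sum_i\|P_0B_i\|^2\le n^{1+o(1)},\quad\sum_i\langle B_i,\mathbf 1\rangle^2\le n^{2+o(1)},\quad\sum_i\|\Delta B_i\|^2\le n^{5/2+o(1)}.$$

Let $I_1$ consist of the rows $i\in A_1\setminus I_0$ that contain at most $n^{3/4}$ changed entries and satisfy

$$\|P_0B_i\|\le n^{1/4},\qquad|\langle B_i,\mathbf 1\rangle|\le n^{3/4},\qquad\|\Delta B_i\|\le n^{7/8}.$$

It omits at most $n^{1-\theta+o(1)}$ rows. For $i\in I_1$, obtain $b_i$ from $B_i$ by setting the changed entries and those in $T_0$ to zero. The remaining entries satisfy $s_i^\mu b_{i\mu}\ge1/2$, so the choice of $q_i$ gives

$$\langle Ub_i,w_i\rangle\ge n/(4\ell^5).$$

On the other hand,

$$|\langle Ub_i,v_i\rangle|=|\langle b_i,y_i\rangle|\le n^{3/4+\theta+o(1)},\qquad\|U(b_i-B_i)\|\le n^{1-\theta/2+o(1)}.$$

The second bound and the definition of $I_1$ show that $Ub_i$ is within $2\eta n$ of $(0,\tau e_i+K_i)$. Since $J_{ii}=0$ and $i\notin I_0$, we have $|w_{ii}^\circ|=|v_{ii}|\le kn^{-\theta}$. Therefore

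$$\sum_{j=1}^nK_{ij}w_{ij}^\circ\ge n/(5\ell^5)\qquad(i\in I_1).\tag{4}$$

**6. Contradiction with symmetry.** For $F\subset I_1$, let $N(F)$ be the set of $i\in I_1$ for which $|\sum_{j\in F}K_{ij}w_{aj}|>n^{1-\theta/4}$ for some $a\in A_0$. Then

$$|N(F)|\le k\|K\|^2|F|\,n^{-2\theta}/n^{2-\theta/2}\le n^{-\theta}|F|.$$

Set $F_0=I_1$ and $F_{r+1}=N(F_r)\setminus(F_1\cup\dots\cup F_r)$. These sets are empty for $r>1/\theta$. The set $I=I_1\setminus\bigcup_{r\ge1}F_r$ omits at most $n^{1-\theta+o(1)}$ rows and meets no $N(F_r)$.

Use $\mathbf 1_I=\mathbf 1_{F_0}-\sum_{r\ge1}\mathbf 1_{F_r}$ and the entrywise bound on $K$. For $i\in I$,

$$\Big|\sum_{j\in I}K_{ij}v_{ij}\Big|\le n^{1-\theta/4+o(1)},\qquad\Big|\sum_{j\in[n]\setminus I}K_{ij}w_{ij}^\circ\Big|\le n^{1-\theta/2+o(1)}.$$

With (4), this gives $\sum_{j\in I}K_{ij}w_{ij}>0$ for every $i\in I$. Multiplying by $q_i$ and summing yields $\sum_{i,j\in I}K_{ij}J_{ij}>0$. But that sum is zero, since $K$ is skew and $J$ is symmetric. ∎

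### C1. Slab construction

*Proved here.*

Let $M=n^{1+\gamma+o(1)}$. If $0<\gamma<1/2$, then $L\ge n/(1-2\gamma)-o(n)$ whp. If $\gamma\ge1/2$, then $L\ge cM/\sqrt n$ whp.

**Proof**

1. For $w\in[1,2]^n$ and $b\in\mathbb R$, take the number-partitioning couplings $J_{ij}=-w_iw_j$ for $i\ne j$, and $h_i=bw_i$. The margin is $w_i^2-s_iw_i(\langle w,s\rangle-b)$. So this network stores the whole slab $|\langle w,s\rangle-b|\le1/2$.

   By Chebyshev's inequality, some integer $b(w)$ gives a slab $\mathcal S_w$ of probability $p(w)\ge c/\sqrt n$. Any fixed $w$ proves the second claim.

2. Fix $a<1/(1-2\gamma)$. Form $m=\lfloor an\rfloor$ disjoint groups of $g=\lfloor M/m\rfloor$ memories. Let $w$ have $\lceil n/\log n\rceil$ coordinates equal to one, and the others independent and uniform on $[1,2]$. Let $N_j(w)$ count the memories of group $j$ in $\mathcal S_w$, and put

$$Z=\mathbb E_w\prod_{j=1}^m\frac{N_j(w)}{g\,p(w)}.$$

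   Then $\mathbb EZ=1$ and $\mathbb EZ^2\le\mathbb E_{w,w'}(1+r/g)^m$, where $r=\Pr(\mathcal S_w\cap\mathcal S_{w'})/(p(w)p(w'))$.

3. Put $d=\|w-w'\|$. Membership in both slabs confines $\langle w-w',s\rangle$ to an interval of length two. By Berry–Esseen, this has probability at most $C/(1+d)$. It does not involve the fixed coordinates, which contribute a further factor $C\sqrt{\log n/n}$. Hence $r\le C\sqrt{n\log n}/(1+d)$.

4. Consider a dyadic range $1+d\asymp n^{1/2-x}$ with $0\le x\le1/2$. By the volume of a ball, it has probability at most $n^{-xn+o(n)}$. The ranges with $x\le\gamma/2$ contribute $e^{o(n)}$ to $\mathbb EZ^2$. Each other range contributes at most $n^{(a(x-\gamma)_+-x)n+o(n)}$. This exponent is convex in $x$ and negative at $\gamma/2$ and at $1/2$. Thus $\Pr(Z>0)\ge e^{-o(n)}$.

5. The largest number of groups met by one slab $\mathcal S_w$ changes by at most one when a group is resampled. It equals $m$ with probability at least $e^{-o(n)}$. McDiarmid's inequality makes it $m-o(n)$ whp. ∎

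## Q2 · Dual certificates

**Q2. How concentrated can a dual certificate be?**

### D1. Below load two, every certificate is spread out

*Proved from W1(b) and D2.*

Fix $u<2$ and $\varepsilon>0$. Whp every certificate of a pool of $M\le un$ memories satisfies

$$\|\Lambda\|_F\le n^{-1+\varepsilon}.$$

In particular, it has at least $n^{2-2\varepsilon}$ positive entries.

**Proof**

We may take $1<u<2$, $M=\lfloor un\rfloor$ and $\varepsilon=2\theta<1/2$. Put $X=S/\sqrt n$ and $s=n^{1-\theta}$. Call a number, or a matrix in Frobenius norm, *small* if it is $O(n^{-c})$ for some $c>0$.

The usual net arguments show that whp $\|X\|\le C$ and the following hold for all $k\le n/\log^2n$.

- Every $k\times k$ submatrix of $X$ has norm at most $C\sqrt{k\log n/n}$.
- Every $n\times k$ submatrix $Q$ satisfies

$$\|Q^\top Q-I\|\le C\sqrt{k\log n/n},\qquad\|Qz\|_1\ge c\sqrt n\,\|z\|\ \text{ for all }z.\tag{5}$$

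By the first bound, (5) persists when at most $k$ rows of $Q$ are set to zero.

**1. Truncation.** Rescale a violating certificate so that $\|\Lambda\|_F=1$ and $\|\Lambda\|_1\le n^{1-2\theta}$. Delete its entries below $1/n$, and multiply entrywise by $S$ to obtain $B$. The deleted part has squared norm at most $n^{-2\theta}$. So $\|B\|_F=1-o(1)$, and the off-diagonal part of $BX^\top+XB^\top$ is small.

The matrix $B$ has at most $s^2$ nonzero entries. Let $I$ and $T$ be the sets of rows and columns with more than $s$ of them, so $|I|,|T|\le s$. Let $B'$ and $X'$ be $B$ and $X$ with the rows in $I$ set to zero. Write $B'=B_0+B_1$, where $B_1$ carries the columns in $T$.

The rows of $B'$ are $s$-sparse, so the diagonal of $B'X'^\top$ is small. Hence all of $B'X'^\top+X'B'^\top$ is small.

**2. The doubly sparse part.** Take the inner product of this matrix with $B_0X'^\top$. There are three terms.

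- By (5), applied row by row, $\langle B'X'^\top,B_0X'^\top\rangle-\|B_0\|_F^2$ is small.
- The columns of $B_0$ are $s$-sparse, so $X_T^\top B_0$ is small. Hence $\langle X'B_1^\top,B_0X'^\top\rangle$ is small.
- The last term is $\operatorname{tr}((X^\top B_0)^2)$, which is small by D2.

Thus $B_0$ is small.

**3. Heavy columns.** Regard $B_1$ as an $n\times|T|$ matrix, and put $Q=X'_T$. We now know that $B_1Q^\top+QB_1^\top$ is small. Multiply by $Q$ on the right, and then by $Q^\top$ on the left. This shows that

$$E=B_1+QB_1^\top Q\qquad\text{and}\qquad Q^\top B_1+B_1^\top Q$$

are small. Since $\Lambda\ge0$, the diagonal entries of $Q^\top B_1$ are $\|b^\mu\|_1/\sqrt n$, where $b^\mu$ are the columns of $B_1$.

Each $b^\mu-E^\mu$ lies in the range of $Q$. So (5) gives $\|b^\mu\|\le C(\|b^\mu\|_1/\sqrt n+\|E^\mu\|)$. Thus $B_1$ is small.

**4. Heavy rows.** Let $b_i$ be the rows of $B$. Since $B'$ is small, the $I\times I^c$ block shows that $\sum_{i\in I}\|X'b_i\|^2$ is small. Take $J$ from W1(b), and split its row $J_i$ according to $I$:

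$$\frac{\|b_i\|_1}{2\sqrt n}\le\langle J_i,Xb_i\rangle\le n^{o(1)}\Big(\|X'b_i\|+\sqrt{s/n}\,\|b_i\|\Big).$$

Hence $\sum_{i\in I}\|b_i\|_1^2/n$ is small.

Outside its $k=\lfloor n/\log^2n\rfloor$ largest entries, $b_i$ has norm at most $\|b_i\|_1/\sqrt k$. So (5) gives $\|b_i\|\le C(\|X'b_i\|+\|b_i\|_1/\sqrt k)$. The rows in $I$ are therefore small too, contradicting $\|B\|_F=1-o(1)$. ∎

### D2. The reciprocal term on sparse arrays

*Proved here.*

In the setting above, whp $|\operatorname{tr}((X^\top B)^2)|\le n^{-c}$ simultaneously for all $B$ with $\|B\|_F\le1$ and at most $s=n^{1-\theta}$ nonzero entries in each row and column.

**Proof**

1. Put $\mathcal Q(A,A')=\operatorname{tr}(X^\top AX^\top A')$ and $\beta=n^{-\theta/13}$. Since $|\mathcal Q(A,A')|\le C\|A\|_F\|A'\|_F$, we may round the entries of $B$ toward zero to multiples of $n^{-2}$. This leaves $e^{Cns\log n}$ matrices.

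   For powers of two $r\le n^2$, let $B_r$ be the part of the singular value decomposition with squared singular values in $(1/(2r),1/r]$. It has rank at most $2r$. The remainder has Frobenius norm $O(n^{-1/2})$.

2. We construct a set $\mathcal N_r$ that approximates every $B_r$ within $3\beta$ in Frobenius norm. Its members satisfy $\|A\|_F\le1$ and $\|A\|\le r^{-1/2}$, and

$$\log|\mathcal N_r|\le C\min(r,n)\sqrt{sn}\,\beta^{-4}\log n.\tag{6}$$

   For $r>\sqrt{sn}$, take all the matrices $B_r$.

   For smaller $r$, use the sampling argument of Frieze, Kannan and Vempala (J. ACM, 2004). Write $B_r=BP=\sum_\mu b^\mu P_\mu$, where $P$ is a projection of rank at most $2r$ with rows $P_\mu$. Draw $\mu$ with probability $\pi_\mu\propto\|b^\mu\|^2$. Then $b^\mu P_\mu/\pi_\mu$ has mean $B_r$ and second moment at most $2r$.

   Averaging $k=\lceil2r/\beta^2\rceil$ draws shows that projection on the span of some $k$ columns of $B$ moves $B_r$ by at most $\beta$. The same holds for rows. The two spans have $e^{Cks\log n}$ possible values. The doubly projected matrices lie in a space of dimension at most $k^2$ and obey the two norm bounds. A $\beta$-net of them gives (6).

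3. Let $r\le r'$. If $r'>r/\beta^2$, then $|\mathcal Q(B_r,B_{r'})|\le C\sqrt{2r}\,\|B_{r'}\|\le C\beta$.

   Otherwise take $A\in\mathcal N_r$ and $A'\in\mathcal N_{r'}$. As a quadratic form in $S$, $\mathcal Q(A,A')$ has trace and Frobenius norm at most $1/n$ in modulus, and operator norm at most $1/(n\sqrt{rr'})$. Hanson–Wright gives

$$\Pr\{|\mathcal Q(A,A')|>2\beta\}\le2\exp(-c\beta^2n\min(r',n)).$$

   This beats (6), because $\beta^6\gg n^{-\theta/2}\log n$. Summing over the $O(\log^2n)$ pairs of scales completes the proof. ∎

## Q3 · Smallest nonstorable subset

**Q3. How few memories can obstruct storage?**

### R3. Obstruction law

*Proved from W1, R2, D1 and the quoted independence theorem.*

If $M/n\to u\in(\alpha_*,2)$, then $G/n\to\alpha_*$ in probability. If $M=n^{1+\gamma+o(1)}$ with $0\le\gamma<\infty$ and $\liminf M/n>2$, then $G/n\to\min\{1,1/(2\gamma)\}$ in probability. The minimum is read as one at $\gamma=0$.

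**Proof**

**1. Pools below load two.** R2 gives $G\le\alpha_*n+o(n)$ whp. For the other bound, fix $1<a<\alpha_*$. Apply (1) and take a union over at most $4^n$ subsets. Whp every subset $S$ of size $\lfloor an\rfloor$ is within $n^{3/2}\log n$ entries of some $S'$ that has a network $J$ as in W1(a). With $\Delta=S-S'$,

$$S\circ JS=S'\circ JS'+\Delta\circ JS'+S\circ J\Delta.$$

The last two terms have Frobenius norm at most $n^{3/4+o(1)}$. A certificate $\Lambda$ of $S$ would be a certificate of the pool. D1 would then give

$$0=\langle\Lambda,S\circ JS\rangle\ge\tfrac12-n^{3/4+o(1)}\|\Lambda\|_F>0.$$

So every such subset is storable.

**2. Lower bound for larger pools.** Fix $a<\min\{1,1/(2\gamma)\}$. Split the coordinates into a large constant number of nearly equal blocks. Apply the Ferber–Sah–Sawhney–Zhu theorem with each block deleted in turn. Whp every $\lfloor an\rfloor$ memories remain independent after any one coordinate is deleted.

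The projection $P$ on their span then has all $P_{ii}<1$. The classical projection rule $J=P-\operatorname{diag}P$, also used in [SC], stores them with margins $1-P_{ii}$.

**3. Upper bound $n+1$.** The vectors $y^\mu=s_1^\mu(1,s_2^\mu,\dots,s_n^\mu)$ are independent and uniform on the cube. If $\liminf M/n>2$, Cover's bound puts $0$ in their convex hull whp. By Carathéodory's theorem, $n+1$ of them suffice. This gives a certificate with at most $n+1$ positive entries, in contrast with D1.

**4. Upper bound for $\gamma>1/2$.** Fix $a>1/(2\gamma)$ and an even $k\sim an$. Form $k$ groups of $g=n^{\gamma+o(1)}$ memories. Let $Z$ count the choices of one memory per group with $\sum y^\mu=0$. Each such choice is nonstorable.

Let $W_j$ be a sum of $j$ independent signs, and put $q_j(x)=\Pr(W_{k-j}=x)$. Classifying pairs of choices by their overlap gives

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\sum_{j=0}^k\Pr\{\operatorname{Bin}(k,1/g)=j\}\,r_j^n,\qquad r_j=\frac{\mathbb Eq_j(W_j)^2}{(\mathbb Eq_j(W_j))^2}.$$

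Since $\mathbb Eq_j(W_j)=\Pr(W_k=0)\asymp k^{-1/2}$, we always have $r_j\le C\sqrt{k/(k-j+1)}$. For $j\le k/2$ and $x$ of the right parity, $1-q_j(x)/\max q_j\le Cx^2/k$. With $\mathbb EW_j^4\le3j^2$, this gives $r_j\le1+Cj^2/k^2$.

Choose $\max(0,1-\gamma)<b<1/2$, and a small $\varepsilon>0$ with $\gamma a(1-\varepsilon)>1/2$. The terms fall into four ranges.

- Those with $j\le n^b$ sum to at most $1+o(1)$.
- For $n^b<j\le k/2$, each is at most $(Ck/(gj))^j\le n^{-cj}$.
- For $k/2<j\le(1-\varepsilon)k$, each is at most $C^ng^{-k/2}$.
- Each remaining term is at most $C^nn^{n/2}g^{-(1-\varepsilon)k}$.

The ratio therefore tends to one, and $Z>0$ whp. ∎

## Q4 · Witness constructions

**Q4. Where does $\alpha_*$ come from?**

This section proves W1. The diagrams are graph matrices in the sense of Ahn, Medarametla and Potechin (arXiv:1604.03423). Their treatment as Gaussian variables follows the approach of Jones and Pesenti (arXiv:2404.07881).

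The iteration in W3 is of message-passing type, with convergence checked as in Bolthausen (Comm. Math. Phys., 2014). Its closest relative is the ellipsoid-fitting construction of de la Cerda, Potechin, Tulsiani and Xu (arXiv:2608.12415). They apply the positive part to eigenvalues, whereas we apply it to entries.

### Diagram route: setup

Fix $u>1$ and $m=\lfloor un\rfloor$. Write $Y\prec a$ if $Y$ is a polynomial in $S$ of degree $O(\sqrt{\log n})$ with $\|Y\|_{L^2}\le n^{o(1)}a$. Hypercontractivity gives the same bound in every fixed $L^p$. Hence such bounds multiply, and whp $|Y|\le n^{o(1)}a$ for polynomially many indices at once.

A *diagram* $\Gamma$ is a bipartite multigraph on neuron vertices and memory vertices. Its *roots* carry prescribed labels, and its other $v$ vertices are *inner*. Put

$$Z_\Gamma=n^{-v/2}\sum_{\text{injective labelings}}\ \prod_{\text{edges }(j,\nu)}s_j^\nu.$$

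We evaluate only diagrams of size $O(\sqrt{\log n})$, of which there are $n^{o(1)}$.

An inner vertex is *idle* if every edge at it has even multiplicity. If there are $z$ idle vertices, then $Z_\Gamma\prec n^{z/2}$. Indeed, summing them out gives a factor at most $(un)^z$, and two labelings of the rest are orthogonal unless they have the same image.

A product of diagram sums splits according to the coincidences among labels. Suppose coincidences remove $j$ inner vertices and leave $z$ idle ones. Then

$$\text{the resulting term is}\ \prec n^{(z-j)/2}.\tag{7}$$

Define *strands* and *blocks* recursively. Each has a neuron root $o$ and a memory root $o'$.

- The path $\pi_a$ of odd length $a\ge3$ from $o$ to $o'$ is a strand.
- A block is the parallel union of $k\ge2$ strands, together with the edge $oo'$ if $k$ is even.
- For a block $f$ and $a,b\ge0$ with $a+b$ even, form $f[a,b]$ by joining new roots $o,o'$ to the two old roots through paths of lengths $a,b$. Parity decides which old root each path reaches. Then $f[0,0]=f$, and every other $f[a,b]$ is a strand.

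A strand has a connected interior and does not contain the edge $oo'$. In strands and blocks, roots have odd degree and inner vertices have even degree. The graph $f[a,b]$ determines $(f,a,b)$, because the roots of $f$ have degree at least three.

Give each strand $\Gamma$ an independent centered Gaussian variable of variance

$$u^{\#\text{inner memory vertices}}\,|\operatorname{Aut}\Gamma|,$$

where automorphisms fix the roots. Identify the single edge $\pi_1$ with the constant $1$, each strand with its variable, and each block with the Wick product of its strands.

These elements form an orthogonal basis of the polynomials $\mathcal P$ in the Gaussian space $\mathcal H=\mathbb R\oplus\mathcal H_1\oplus\mathcal H_{\ge2}$. Here $\mathcal H_1$ is spanned by strands and $\mathcal H_{\ge2}$ by blocks. Their norms satisfy

$$\|\pi_{2j+1}\|^2=u^j,\qquad\|f[a,b]\|^2=u^{(a+b)/2}\|f\|^2.$$

For a basis diagram put $\widehat\Gamma_{i\mu}=s_i^\mu Z_\Gamma(i,\mu)$, and extend linearly to $y\mapsto\hat y$. Call $y=y_n\in\mathcal P$ *short* if $\|y\|\le n^{o(1)}$ and its diagrams have size $O(\sqrt{\log n})$. Its coefficients are then at most $n^{o(1)}$.

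On $n\times m$ matrices define

$$\mathsf LY=SS^\top Y/n,\qquad\mathsf RY=YS^\top S/n,\qquad\mathsf TY=SY^\top S/n.$$

Define operators with the same names on $\mathcal P$, omitting terms with a negative index:

$$\begin{aligned}
\mathsf L\pi_a&=\mathsf R\pi_a=\mathsf T\pi_a=\pi_{a+2}+(u+1)\pi_a+u\pi_{a-2},\\
\mathsf Lf[a,b]&=f[a+2,b]+(u+\mathbf 1_{a\ge1})f[a,b]+uf[a-2,b],\\
\mathsf Rf[a,b]&=f[a,b+2]+(1+u\mathbf 1_{b\ge1})f[a,b]+uf[a,b-2],\\
\mathsf Tf[a,b]&=f[b+1,a+1]+uf[b-1,a+1]+f[b+1,a-1]+uf[b-1,a-1].
\end{aligned}\tag{8}$$

### W2. Evaluation rules

*Proved here.*

Let $y,y'$ be short and put $Y=S\circ\hat y$.

- **(a)** $\hat y\prec1$ and $\hat y\circ\hat y'-\widehat{yy'}\prec n^{-1/2}$, entrywise.
- **(b)** $\mathsf AY-S\circ\widehat{\mathsf Ay}\prec n^{-1/2}$ for $\mathsf A\in\{\mathsf L,\mathsf R,\mathsf T\}$.
- **(c)** $m^{-1}\sum_\mu\hat y_{i\mu}-\mathbb Ey\prec n^{-1/2}$.
- **(d)** Take a product of boundedly many matrices of the form $Y/\sqrt n$ or $Y^\top/\sqrt n$. Its entries are $\prec1$ where both indices name the same vertex, and $\prec n^{-1/2}$ elsewhere. Also $\|Y\|\le n^{1/2+o(1)}$ whp.
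- **(e)** If $y\in\mathcal H_1$, then whp $\max|\hat y_{i\mu}|\le C\sqrt{\log n}\,\|y\|+n^{-1/7}$.

**Proof**

**(a)** Basis diagrams have no idle vertices. In a product of two, only matched vertices can be idle, so $z\le j$. Because interiors are connected, equality means that some strands of one factor are matched isomorphically to strands of the other. Each matched pair contributes its variance, up to relative error $n^{-1+o(1)}$. This is Wick's product formula, and (7) bounds the other terms.

**(b)** Consider $n^{-1}\sum_{i',\nu}s_i^\nu s_{i'}^\nu Z_\Gamma(i',\mu)$. Only $i'$ and $\nu$ can become idle, and $z\le j$ always. Equality holds in four cases.

- There is no coincidence. The tail grows by two.
- Only $i'=i$. The sum over $\nu$ gives a factor $u$.
- Only $\nu$ is identified, with the unique neighbor of $i'$. The sum over $i'$ gives a factor one.
- The two new edges retrace two edges of the tail. The tail shrinks by two, with a factor $u$.

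This is the formula for $\mathsf L$. The formula for $\mathsf R$ follows by exchanging the vertex types.

For $\mathsf T$, one edge is attached at each old root. An old root becomes idle exactly when it has a unique neighbor and the new root is identified with that neighbor. This gives a factor $u$ at the memory end and a factor one at the neuron end. Every other coincidence makes $z<j$.

**(c)** Summing over $\mu$ turns that root into an inner vertex. It is idle only for $\pi_1$.

**(d)** Call a simple two-root diagram *odd* if its roots have odd degree and its inner vertices have positive even degree. Let $\mathcal O$ be the class of matrices that vanish when the indices name the same vertex and are otherwise combinations of odd diagram sums with coefficients at most $n^{-1/2+o(1)}$. It contains $Y/\sqrt n$.

Concatenate two odd diagrams at a middle vertex, with distinct outer roots. We could have $z>j$ only if the middle vertex were idle and every coincidence produced an idle inner vertex. Those vertices would form a union of components of the first diagram containing exactly one vertex of odd degree, which is impossible. So $z\le j$.

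Deleting doubled edges and idle vertices leaves an odd diagram. Hence a product of two members of $\mathcal O$ is a member of $\mathcal O$ plus a diagonal matrix with entries $\prec1$. Multiplying from left to right gives the entry bounds. In particular, $\operatorname{tr}((YY^\top/n)^p)\prec n$ for every fixed $p$, which bounds $\|Y\|$.

**(e)** Write $Y_{i\mu}=\sum_A\alpha_A\prod_{e\in A}s_e$, summed over labeled copies $A$ of strands. Then $\sum\alpha_A^2\le\|y\|^2$ and $|\alpha_A|\le n^{-v(A)/2+o(1)}$.

Take an even $p\sim3\log n$. A $p$-tuple of copies contributes to $\mathbb EY_{i\mu}^p$ only if it covers each edge evenly. Remove equal pairs until $q$ distinct copies remain. Every inner vertex of these copies lies in at least two of them.

Each remaining copy also has an inner vertex lying in at least three. Otherwise, even covering and connectedness would force it to equal another copy. The copies therefore use at most $\sum v(A)/2-q/6$ inner labels. Their shapes and coincidences have $n^{o(q)}$ possibilities, so their total weight is at most $n^{-q/6+o(q)}$.

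Summing over the removed pairs gives $\|Y_{i\mu}\|_{L^p}\le\sqrt p\,\|y\|+n^{-1/6+o(1)}$. Apply Markov's inequality and a union bound. ∎

### W3. The Gaussian feasibility problem

*Proved here.*

Put $\omega=(u-1)\sum_{j\ge0}(-1)^ju^{-j-1}\pi_{2j+1}$. By (8),

$$\mathsf L\omega=u-1,\qquad\mathbb E\omega=\mathbb E\omega^2=1-1/u.$$

Table 2: The three cases of W1. The last three columns are used in the proof.

| Case | Load | $\mathsf H$ | $\delta$ | $v$ | $\rho=\mathbb Ev=\mathbb Ev^2$ |
|---|---|---|---|---|---|
| (a) | $1<u<\alpha_*$ | $\mathsf R+\mathsf T$ | $1/(2u)$ | $1-\omega$ | $1/u$ |
| (b) | $1<u<2$ | $\mathsf R$ | $1/u$ | $1-\omega$ | $1/u$ |
| (c) | $u>\alpha_*$ | $\mathsf L-\mathsf T$ | $1-1/(2u)$ | $\omega$ | $1-1/u$ |

In each case there is a constant $b_0$, equal to zero in (a) and (b), with the following property. For every $\varepsilon>0$ there are $y,q\in\mathcal P$ with

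$$\mathbb Ey=0,\qquad\|b_0\omega+\mathsf Hy-4-q^2\|\le\varepsilon.$$

**Proof**

**1. The operators.** The space $\mathcal H$ is the orthogonal sum of the path sector and one sector $\overline{\operatorname{span}}\{f[a,b]\}$ for each block. The operators preserve these sectors and act identically on all block sectors. From (8) and the norm formulas, they are bounded and self-adjoint, and

$$\mathsf{LR}=\mathsf{RL}=\mathsf T^2,\qquad\mathsf{TL}=\mathsf{RT}.$$

In orthonormal coordinates, $\mathsf L$ and $\mathsf R$ are Jacobi matrices with off-diagonal entries $\sqrt u$. Their diagonal entries are $u+1$, except at tail length zero, where they are $u$ and $1$ respectively. Hence $\mathsf L\ge(\sqrt u-1)^2$ and $\mathsf R\ge0$.

Since $(\mathsf R+\mathsf T)(\mathsf L-\mathsf T)=0$, the operator $(\mathsf R+\mathsf T)(\mathsf L+\mathsf R)^{-1}$ is the orthogonal projection on the range of $\mathsf R+\mathsf T$. Its complement projects on the range of $\mathsf L-\mathsf T$.

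**2. The value of $\delta$.** Let $\mathsf P$ project on the closed range of $\mathsf H$. In the state given by a normalized block $f$, the operators $\mathsf L$ and $\mathsf R$ act on separate indices. Their joint spectral measure is therefore a product $\mu_L\otimes\mu_R$.

The continued fractions of the two Jacobi matrices show that the moment series satisfy

$$m_L=1+uz\,m_Lm_R,\qquad m_R=1+z\,m_Lm_R.$$

Thus $\mu_R$ is $\mu_L/u$ plus an atom of mass $1-1/u$ at zero. The operator $\mathsf T$ changes the parity of the tails, so $\langle f,\mathsf T(\mathsf L+\mathsf R)^{-1}f\rangle=0$. By symmetry, $\langle f,\mathsf R(\mathsf L+\mathsf R)^{-1}f\rangle=1/(2u)$. So in all three cases $\langle f,\mathsf Pf\rangle=\delta$, as in Table 2.

Put $p=1-\delta$. It follows that $\mathsf P/\delta-I$ maps $\mathcal H_{\ge2}$ into $\mathcal H_1$, orthogonally to the paths, and multiplies inner products by $p/\delta$.

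Let $\mathcal W$ be the closure of $\{\mathsf Hy:y\in\mathcal P,\ \mathbb Ey=0\}$. It contains $\mathsf P\mathcal H_{\ge2}$. In cases (a) and (b) it also contains $v$, because $\mathbb E\mathsf L^{-1}v=\langle\omega,1-\omega\rangle/(u-1)=0$.

**3. The threshold.** Let $\Phi(t)=p$, and put $m_\pm=\mathbb E(t+Z)_\pm$ for a standard Gaussian $Z$. Then $m_+=\phi(t)+tp$ and $m_-=\phi(t)-t\delta$, so

$$\rho p\,m_--\delta(1-\rho)m_+=(\rho-\delta)\phi(t)-\delta pt.\tag{9}$$

In case (a), this equals $\delta(\phi(t)-t\Phi(t))$, which is positive exactly when $u<\alpha_*$. In case (b), it is positive exactly when $u<2$. Case (c) replaces $(\rho,\delta,t)$ of case (a) by $(1-\rho,1-\delta,-t)$, which reverses the sign.

So (9) is positive in each case. Equivalently,

$$\kappa=A-m_+>0,\qquad A=\sqrt{\frac{\rho p\,m_+m_-}{\delta(1-\rho)}}.$$

**4. The iteration.** Write $(t+z)_+=m_++pz+F(z)$. Let $a_j$, $j\ge2$, be the coefficients of $F$ in the orthonormal Hermite basis. The second moments of $(t+Z)_+$ and of its derivative give

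$$\sum a_j^2=p\delta-m_+m_-,\qquad\sum ja_j^2=p\delta.$$

Let $Z_0$ be $v-\rho$ scaled to unit norm, and define

$$pZ_{k+1}=A(v/\rho-1)+(\mathsf P/\delta-I)F(Z_k).$$

By step 2 and the choice of $A$, each $Z_k$ is a standard Gaussian in $\mathcal H_1$. The correlations $r_k=\mathbb EZ_kZ_{k+1}$ satisfy $r_0\ge0$ and

$$r_{k+1}=\psi(r_k),\qquad\psi(r)=\frac{m_+m_-+\sum a_j^2r^j}{p\delta}.$$

The function $\psi$ is strictly convex on $[0,1]$, with $\psi(1)=\psi'(1)=1$. Hence $r_k\to1$. Finally,

$$Av/\rho+\mathsf PF(Z_k)/\delta=\kappa+(t+Z_k)_++p(Z_{k+1}-Z_k).$$

Multiply by $4/\kappa$ and take $k$ large. Approximate the part in $\mathcal W$ by some $\mathsf Hy$. Approximate the square root of the positive-part term in $L^4$ by a polynomial $q$. In case (c), $b_0=4A/(\kappa\rho)$. ∎

### From the Gaussian solution to W1

**1. Make the error Gaussian.** By (8), every polynomial $f\in\mathcal H_{\ge2}$ has a fixed multiple whose image under $\mathsf H$ is $f+\mathsf Vf$. Here $\mathsf Vf\in\mathcal H_1$ and $\|\mathsf Vf\|\le C\|f\|$.

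Take W3 with a small fixed $\varepsilon$. Replace $\omega$ by the sum $\omega_d$ of its first $d=\lceil(\log\log n)^2\rceil$ terms. Subtract $e+\mathsf Ve$, where $e$ is the $\mathcal H_{\ge2}$ component of the error. We obtain

$$x_0=b_0\omega_d+\mathsf Hy_0=c_0+q^2+g_0,$$

with $\mathbb Ey_0=0$, $c_0\ge3$, $g_0\in\mathcal H_1$ and $\|g_0\|\le C\varepsilon$.

**2. Square the error.** Suppose $x_k$ is a constant $c_k$, plus a sum of squares, plus $g_k\in\mathcal H_1$ of norm $\sigma_k$. Add $f+\mathsf Vf$ with $f=2^k(g_k^2-\sigma_k^2)$. Since

$$g_k+2^kg_k^2=2^k(g_k+2^{-k-1})^2-2^{-k-2},$$

the result $x_{k+1}$ has the same form, with $g_{k+1}=\mathsf Vf$. For some $C\ge1$,

$$c_{k+1}=c_k-2^{-k-2}-2^k\sigma_k^2,\qquad\sigma_{k+1}\le C2^k\sigma_k^2.$$

For small $\varepsilon$, induction gives $C2^{k+1}\sigma_k\le2^{-2^k}$ and $c_k\ge2$.

Stop when $2^k$ first exceeds $d$. The diagrams then have size $O(d^2)$, so all the polynomials involved are short. We have $x=b_0\omega_d+\mathsf Hy$ with $\mathbb Ey=0$. By W2(a) and W2(e), whp

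$$1\le\hat x_{i\mu}\le n^{o(1)}\qquad\text{for all }i,\mu.$$

**3. The networks.** Put $Y=S\circ\hat y$. Take $J=(YS^\top+SY^\top)/n$ in case (a), and $J=YS^\top/n$ in case (b). Then $JS=\mathsf HY$, so W2(b) gives margins $\hat x+o(1)$.

W2(c) gives $J_{ii}\prec n^{-1/2}$, so deleting the diagonal changes the margins by $o(1)$. W2(d) gives the bounds on $J$.

**4. The dual witness.** In case (c), put

$$\Omega=S\circ\hat\omega_d,\qquad B=b_0\Omega+(\mathsf L-\mathsf T)Y,\qquad K=(SS^\top YS^\top-SY^\top SS^\top)/n.$$

Then $K$ is skew and $BS^\top=b_0\Omega S^\top+K$. W2(b) and W2(d) give the bounds on $B$ and $K$.

The polynomial $\mathsf R\omega_d-(u-1)$ lies in $\mathcal H_1$ and has norm $O(u^{-d/2})$. By W2(b) and W2(e), whp every entry of $(\Omega S^\top/n-(u-1)I)S$ is at most $e^{-cd}$ in modulus.

Since $u>1$, whp $\sigma_{\min}(S)\ge c\sqrt n$. So every row of $\Omega S^\top-(u-1)nI$ has norm $O(ne^{-cd})$. Taking $\tau=b_0(u-1)n$ completes the proof of W1. ∎

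## Open obligations by question

None of the results above depends on these problems.

**Gap 1 · Q1: Large pools.** For $\gamma\ge1/2$, R1 determines $L$ only up to a factor $n^{o(1)}$. Is $L\asymp M/\sqrt n$ for every $\gamma>1/2$?

**Gap 2 · Q2: Exact order of the support.** Below load two, must every certificate have at least $cn^2$ positive entries?

**Gap 3 · Q3: The jump at load two.** R3 excludes $M=(2+o(1))n$, where $G/n$ falls from $\alpha_*$ to one.

**Gap 4 · Q4: Width of the transition.** For pool loads in $(\alpha_*,2)$, we prove $L-G=o(n)$ whp. The true order of this difference is not determined here.
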